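\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hh}{\mathsf{H}}

\begin{document}

\title{Stability of Multi-Microgrids: A Short Proof of the Lossy and Lossless Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main stability theorem of Gholami and Sun for multi-microgrid (multi-$\mu$G) networks governed by swing equations. The setting is a connected network with positive inertia and damping, at an equilibrium where the linearized coupling of each line is positive in both directions. The theorem says that such an equilibrium is locally asymptotically stable, up to a common shift of the angles, if the lines are lossless or if every node satisfies a local damping inequality. Our proof has two steps. First, inspecting the largest and smallest angle of a mode settles all real eigenvalues at once, including the algebraic simplicity of the zero eigenvalue. Second, nonreal eigenvalues are settled by one chain of three inequalities in the lossy case and by one identity in the lossless case. Beyond elementary linear algebra, the only result we use is Lyapunov's linearization theorem.
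\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{icrogrids} that exchange power through droop-controlled inverters have the same frequency dynamics as interconnected synchronous machines. Whether an operating point survives small disturbances is therefore a question about the swing equations. Distribution lines have appreciable resistance, so the linearized coupling is not symmetric and the usual energy argument does not apply. Gholami and Sun \cite[Theorem 1]{GS21} proved a stability theorem that covers both lossless and lossy networks. In the lossy case, it asks each microgrid to check a single inequality in local quantities. The aim of the present paper is to prove all of that theorem with as little machinery as possible.

The \emph{lossless} model leads to a quadratic eigenvalue problem with symmetric coefficients. The standard device for such problems is to take the inner product of the eigenvalue equation with the eigenvector \cite{TM01}. It appears in the power system literature in \cite[Section 2]{GSdamp}, and it is used in \cite[Theorem 2]{GLBW26} to exclude purely imaginary eigenvalues. We use the same device for the lossless case.

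For the \emph{lossy} model, node-wise damping conditions go back to Skar \cite{SkarThesis,Skar80}; see also the account in \cite{KNH26}. The proof in \cite{GS21} builds on the conference paper \cite{GS20}, which credits its main idea to \cite{SkarThesis}. That idea, which we keep, is Gershgorin's: examine the node at which an eigenvector has the largest modulus. The work closest to ours in purpose is that of Gr\"oll \emph{et al.} \cite{GKSH22}, who give short proofs of Skar's tests for nonuniformly and uniformly damped systems. We know \cite{SkarThesis,Skar80,GKSH22} only through abstracts or secondary accounts. Our step-by-step comparison is therefore with \cite{GS21,GS20}, and we cannot exclude overlap with those three works.

We also borrow the maximum principle for graph Laplacians, a familiar tool in consensus theory that is applied to first-order inverter models in \cite{SJB19}. The stability criterion itself is not new. Our contributions concern its proof and are as follows.

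\begin{itemize}
\item \textbf{One Argument for the Real Spectrum:} We fix a reference bus at the start, and apply the maximum principle to angles and frequencies together. This replaces the separate treatments of zero and positive eigenvalues in \cite{GS21,GS20}, along with the spectral theory of Laplacians that they use. It also excludes a Jordan block at zero, which is necessary for asymptotic stability.

\item \textbf{One Line for Each Certificate:} For lossy networks, we replace the expansion of a quartic in the real and imaginary parts of an eigenvalue by three inequalities. For lossless networks, the standard inner product replaces two Schur complement arguments.
\end{itemize}

Section \ref{sec:background} describes the model. Section \ref{sec:linear} linearizes it and states two lemmas on the spectrum. Section \ref{sec:main} states the theorem and compares the proofs. Section \ref{sec:example} gives an example, and Section \ref{sec:conclusions} concludes. The proofs are in Appendices \ref{app:real}--\ref{app:main}.

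\section{Background}\label{sec:background}

\subsection{Notations}
The open left half plane is $\C_-$, and $j^2=-1$. We write $\sigma(A)$ for the spectrum of a matrix $A$, $v^{\hh}$ for the conjugate transpose of a vector $v$, and $\mathbf{1}$ for the all-ones vector.

\subsection{Multi-Microgrid Model}
We use the model of \cite{GS21}. The microgrids are the nodes $\N=\{1,\dots,n\}$ of an undirected graph $\G=(\N,\mathcal{E})$ whose edges are the lines. The admittance matrix is symmetric, with entries $Y_{ik}e^{j\theta_{ik}}=G_{ik}+jB_{ik}$. For $i\ne k$, we have $Y_{ik}>0$ if $\{i,k\}\in\mathcal{E}$ and $Y_{ik}=0$ otherwise. The network is \emph{lossless} if $G_{ik}=0$ for all $i\ne k$.

Node $i$ has a fixed voltage magnitude $V_i>0$, inertia $m_i$, damping $d_i$, and setpoint $P_{s_i}$. Its angle $\delta_i$ and frequency deviation $\omega_i$ obey
\begin{align}\label{eq:swing}
\dot\delta_i=\omega_i,\qquad m_i\dot\omega_i+d_i\omega_i=P_{s_i}-P_{e_i}(\delta).
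\end{align}
With $\varphi_{ik}:=\theta_{ik}-\delta_i+\delta_k$, the active and reactive powers leaving node $i$ are
\begin{align*}
P_{e_i}&=\sum_{k=1}^n V_iV_kY_{ik}\cos\varphi_{ik},\\
Q_i&=-\sum_{k=1}^n V_iV_kY_{ik}\sin\varphi_{ik}.
\end{align*}
We study equilibrium points (EPs) in the set
\begin{align*}
\Omega:=\{(\delta,0):\ \sin\varphi_{ik}>0\ \text{for all } i,k \text{ with } \{i,k\}\in\mathcal{E}\}.
\end{align*}
This is the requirement $0<\varphi_{ik}<\pi$ of \cite{GS21} read modulo $2\pi$, so it includes every EP considered there.

The powers depend only on angle differences, so every EP lies on a line of EPs $(\delta^*+\alpha\mathbf{1},0)$, $\alpha\in\R$. As in \cite{GS21}, stability is understood relative to a reference bus. The variables $\eta_i:=\delta_i-\delta_n$, $i<n$, and $\omega$ satisfy the \emph{referenced system}
\begin{subequations}\label{eq:ref}
\begin{align}
&\dot\eta_i=\omega_i-\omega_n, && i<n,\\
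&m_i\dot\omega_i+d_i\omega_i=P_{s_i}-P_{e_i}(\eta,0), && i\in\N.
\end{align}
\end{subequations}

\begin{definition}\label{def:stable}
An EP of \eqref{eq:swing} is called locally asymptotically (exponentially) stable if the corresponding EP of \eqref{eq:ref} is so.
\end{definition}

We use Lyapunov's linearization theorem in the following form \cite[Theorem 4.7 and Corollary 4.3]{Khalil}: an EP of a smooth vector field is locally exponentially stable, and hence locally asymptotically stable, if the spectrum of the Jacobian at that EP lies in $\C_-$.

\section{Linearization and Location of Eigenvalues}\label{sec:linear}

\subsection{Linearization}
Fix an EP $(\delta^*,0)\in\Omega$, at which all quantities are evaluated from now on. For $i\neq k$, put $w_{ik}:=V_iV_kY_{ik}\sin\varphi_{ik}$. Thus $w_{ik}>0$ if $i$ and $k$ are neighbors, and $w_{ik}=0$ otherwise. The Jacobian $L$ of $P_e$ is given by
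\begin{align}\label{eq:L}
(Lx)_i=\sum_{k\ne i}w_{ik}(x_i-x_k).
\end{align}
The definition of $Q_i$ gives
\begin{align}\label{eq:diag}
L_{ii}=\sum_{k\ne i}w_{ik}=-Q_i-V_i^2B_{ii}.
\end{align}
In a lossless network,
\begin{align}\label{eq:sym}
w_{ik}=V_iV_kB_{ik}\cos(\delta_i^*-\delta_k^*)=w_{ki},
\end{align}
so $L$ is symmetric.

With $M=\mathrm{diag}(m_i)$ and $D=\mathrm{diag}(d_i)$, the Jacobian of \eqref{eq:swing} is
\begin{align}\label{eq:J}
J=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix}.
\end{align}
Let $J_r$ be the Jacobian of \eqref{eq:ref}. In the linear coordinates $(\delta_n,\eta,\omega)$, system \eqref{eq:swing} consists of $\dot\delta_n=\omega_n$ and \eqref{eq:ref}, and no right-hand side involves $\delta_n$. Hence $J$ is similar to $\left[\begin{smallmatrix}0&*\\0&J_r\end{smallmatrix}\right]$, and
\begin{align}\label{eq:char}
\det(sI-J)=s\,\det(sI-J_r).
\end{align}

\subsection{Real Eigenvalues}
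The first lemma holds whatever the losses and however small the positive damping.

\begin{lemma}\label{lem:real}
Let $(\delta^*,0)\in\Omega$ be an EP, let $m_i,d_i>0$ for all $i$, and let $\G$ be connected. Then $J_r$ has no eigenvalue in $[0,\infty)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:real}.
\end{proof}

\subsection{Nonreal Eigenvalues}
The second lemma says that an oscillation which does not decay needs both a weakly damped node and asymmetric coupling.

\begin{lemma}\label{lem:nonreal}
Let $(\delta^*,0)\in\Omega$ be an EP, and let $m_i,d_i>0$ for all $i$. If $J$ has a nonreal eigenvalue $\lambda$ with $\re\lambda\ge0$, then
\begin{enumerate}[(i)]
\item $d_i^2<2m_iL_{ii}$ for some $i\in\N$, and
\item $L$ is not symmetric.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:nonreal}.
\end{proof}

\section{Stability of the Equilibrium Points}\label{sec:main}

\subsection{The Stability Theorem}
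The following is \cite[Theorem 1]{GS21}, with algebraic multiplicity added in (a) and exponential stability added in (c) and (d).

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:swing} on a connected graph $\G$, with $m_i,d_i>0$ for all $i\in\N$. At every EP $(\delta^*,0)\in\Omega$:
\begin{enumerate}[(a)]
\item Zero is an eigenvalue of $J$ of algebraic, and hence geometric, multiplicity one.
\item Every other real eigenvalue of $J$ is negative.
\item If
\begin{align}\label{eq:cert}
-Q_i-V_i^2B_{ii}\le\frac{d_i^2}{2m_i}\qquad\forall i\in\N,
\end{align}
then $\sigma(J)\subset\C_-\cup\{0\}$, and the EP is locally asymptotically, indeed exponentially, stable in the sense of Definition \ref{def:stable}.
\item If the network is lossless, then the conclusions of (c) hold whether or not \eqref{eq:cert} does.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

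\begin{remark}
By \eqref{eq:char}, a reference bus removes zero from the spectrum exactly when zero is an \emph{algebraically} simple eigenvalue of $J$. The arguments in \cite{GS21,GS20} compute its geometric multiplicity, which by itself is not enough. For example, if $D=0$, then $\ker J$ is still spanned by $(\mathbf{1},0)$, but $J(0,\mathbf{1})=(\mathbf{1},0)$ is a Jordan chain. Lemma \ref{lem:real} settles this point with no additional step.
\end{remark}

\begin{remark}
In cases (c) and (d), $\dot\delta_n=\omega_n$ decays exponentially along trajectories that start near the EP. The unreferenced state therefore also converges, to a point $(\delta^*+\alpha\mathbf{1},0)$.
\end{remark}

\subsection{Intuition and Comparison With the Earlier Proof}
\begin{itemize}
\item \emph{\textbf{Note 1:}} In a real mode that does not decay, the node furthest ahead is also the fastest, and the node furthest behind is the slowest. The network pulls the former back and the latter forward, so no node can move. This is the idea of Lemma \ref{lem:real}.

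\item \emph{\textbf{Note 2:}} At the node of largest amplitude, the network acts as a complex spring constant $\mu$ with $|\mu|^2\le 2L_{ii}\re\mu$. If the mode does not decay, damping bounds $|\mu|$ from below and inertia bounds $\re\mu$ from above. This explains why damping enters \eqref{eq:cert} squared, and why lower inertia helps to satisfy it.

\item \emph{\textbf{Note 3:}} Table \ref{tab:compare} lists what each step replaces. Our proof never locates the eigenvalues of $L$, and it does not need positive semidefiniteness of $L$ in the lossless case.
\end{itemize}

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{1.75cm}||p{3.8cm}|p{1.6cm}|}
\hline
Task & Proof in \cite{GS21,GS20} & This paper\\ \hline\hline
Kernel of $J$ & Comparison of $\ker J$ with $\ker L$, and a cited theorem on Laplacians of strongly connected digraphs & Lemma \ref{lem:real}\\ \hline
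Jordan block at zero & Not treated & Same lemma\\ \hline
Positive eigenvalues & Matrix pencil lemma and Gershgorin's theorem & Same lemma\\ \hline
Nonreal, lossy & Largest entry, then a quartic in $\re\lambda$ and $\im\lambda$ expanded and regrouped & Largest entry, then \eqref{eq:chain}\\ \hline
Nonreal, lossless & Two real $2n\times2n$ block matrices and their Schur complements & Identity \eqref{eq:imag}\\ \hline
\end{tabular}
\end{table}

\section{An Illustrative Example}\label{sec:example}
This section is not needed for the proof. It shows that the simple estimates behind Lemma \ref{lem:nonreal} give the best constant in \eqref{eq:cert} over the set $\Omega$. We use a directed ring, a standard example in second-order consensus \cite{PC18}.

Fix $m,d>0$ and any $\ell>d^2/(2m)$. Place $n\ge5$ microgrids on a ring, with $m_i=m$, $d_i=d$, and $V_i=1$. Put $h=2\pi/n$, $\delta_k^*=-kh$, and $P_s=P_e(\delta^*)$. Give every line the admittance matrix entry $Ye^{j\theta}$, where $\pi/2<\theta<\pi-h$. With indices taken modulo $n$,
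\begin{align*}
w_{k,k+1}=Y\sin(\theta-h),\qquad w_{k,k-1}=Y\sin(\theta+h).
\end{align*}
Both weights are positive, so the EP lies in $\Omega$. Choose $Y$ so that their sum $L_{kk}$ equals $\ell$.

As $\theta\uparrow\pi-h$, the two weights tend to $\ell$ and $0$. In the limit, $L$ has the eigenvector $(e^{jkh})_k$ with eigenvalue $\mu=\ell(1-e^{jh})$, so the roots of $m\lambda^2+d\lambda+\mu=0$ are eigenvalues of $J$. For small $h$, one root is $\lambda=-\mu/d-m\mu^2/d^3+O(h^3)$, and
\begin{align*}
\re\lambda=\frac{\ell\,(2m\ell-d^2)}{2d^3}\,h^2+O(h^3).
\end{align*}
Fix $n$ large enough that this is positive. By continuity of eigenvalues, $J$ still has an eigenvalue with positive real part when $\theta$ is slightly below $\pi-h$. Hence the factor $1/2$ in \eqref{eq:cert} cannot be replaced by a larger constant that is valid for all networks and all EPs in $\Omega$.

\section{Conclusions}\label{sec:conclusions}
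We have proved all four parts of the main theorem of \cite{GS21} from two elementary lemmas. For a connected network with positive inertia and damping, at an EP in $\Omega$, the maximum principle excludes every nonnegative real eigenvalue of the referenced system. A nonreal eigenvalue outside $\C_-$ requires both losses and a violation of \eqref{eq:cert}. Stability in the lossless case and under \eqref{eq:cert} then follows by linearization.

\appendices

\section{Proof of Lemma \ref{lem:real}}\label{app:real}
\begin{proof}
Let $\lambda\ge0$, and let $z=(x_1,\dots,x_{n-1},y_1,\dots,y_n)$ be a real vector with $J_rz=\lambda z$. Since $J_r$ is real, it suffices to show that $z=0$. Put $x_n:=0$. By \eqref{eq:ref} and \eqref{eq:L}, for every $i\in\N$,
\begin{subequations}
\begin{align}
y_i&=y_n+\lambda x_i,\label{eq:a}\\
(\lambda m_i+d_i)\,y_i&=\sum_{k\ne i}w_{ik}(x_k-x_i).\label{eq:b}
\end{align}
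\end{subequations}
At a node where $x$ is largest, $y$ is largest by \eqref{eq:a} and nonpositive by \eqref{eq:b}. At a node where $x$ is smallest, $y$ is likewise smallest and nonnegative. Hence $y=0$. Now \eqref{eq:b} shows that if $x$ is largest at a node, then it is largest at all neighbors of that node. Since $\G$ is connected, $x$ is constant, and so $x=x_n\mathbf{1}=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:nonreal}}\label{app:nonreal}
By \eqref{eq:J}, an eigenvector for $\lambda$ has the form $(v,\lambda v)$, where $v\ne0$ and
\begin{align}\label{eq:mode}
Lv=-\lambda(\lambda M+D)v.
\end{align}

\begin{proof}[Proof of (i)]
Choose $i$ with $|v_i|$ largest, and scale $v$ so that $v_i=1$. Put $\mu:=-\lambda(\lambda m_i+d_i)$. Row $i$ of \eqref{eq:mode} gives
\begin{align*}
|L_{ii}-\mu|=\Bigl|\sum_{k\ne i}w_{ik}v_k\Bigr|\le L_{ii},
\end{align*}
which on squaring is the middle inequality in
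\begin{align}\label{eq:chain}
d_i^2|\lambda|^2<|\mu|^2\le2L_{ii}\re\mu\le2L_{ii}m_i|\lambda|^2.
\end{align}
The outer two hold because $\lambda\ne0$ and $\re\lambda\ge0$ give $|\lambda m_i+d_i|>d_i$ and $\re\mu\le-m_i\re(\lambda^2)\le m_i|\lambda|^2$. Dividing \eqref{eq:chain} by $|\lambda|^2$ proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Multiply \eqref{eq:mode} by $v^{\hh}$ and take imaginary parts:
\begin{align}\label{eq:imag}
\im(v^{\hh}Lv)=-(\im\lambda)\bigl(2(\re\lambda)\,v^{\hh}Mv+v^{\hh}Dv\bigr)\ne0.
\end{align}
If the real matrix $L$ were symmetric, $v^{\hh}Lv$ would be real.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}[Proof of (a) and (b)]
By \eqref{eq:char}, the eigenvalues of $J$, counted with algebraic multiplicity, are one zero together with those of $J_r$. By Lemma \ref{lem:real}, none of the latter lies in $[0,\infty)$.
\end{proof}

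\begin{proof}[Proof of (c) and (d)]
In case (c), \eqref{eq:diag} gives $2m_iL_{ii}\le d_i^2$ for all $i$. In case (d), $L$ is symmetric by \eqref{eq:sym}. In either case, Lemma \ref{lem:nonreal} places every nonreal eigenvalue of $J$ in $\C_-$. Together with (a) and (b), this gives $\sigma(J)\subset\C_-\cup\{0\}$ and $\sigma(J_r)\subset\C_-$. Lyapunov's linearization theorem, applied to \eqref{eq:ref}, completes the proof.
\end{proof}

\end{document}
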